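# Which Pairwise Tasks Can Transformers Represent?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sanford, Hsu and Telgarsky showed that one small attention unit detects pairs of tokens that sum to zero, while no small attention layer detects triples. They attributed the gap to the pairwise nature of attention. We ask whether every pairwise task is easy, and show that the answer is no. If zero is replaced by a fixed random set of target sums, one layer needs size linear in the sequence length $N$, although each output has logarithmic communication complexity. At constant depth $D\ge2$, transformers with arbitrary MLPs that tolerate constant error in their attention outputs need $N^{1/(2D-2)}$ heads, up to logarithmic factors. This exponent is tight, and higher-order attention does not improve it. We also characterize the sparse matching tasks that such transformers solve efficiently on random inputs. They are exactly those for which a few low-dimensional inner products produce a short list of candidates. Consequently, on these tasks, any constant number of layers can be replaced by one.

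## 1 Introduction

Self-attention assigns a score to every pair of tokens, which suggests that transformers should be good at pairwise tasks. Sanford, Hsu and Telgarsky [SHT23] gave this intuition a formal basis. Their task Match2 asks, at each position $i$, whether $x_i+x_j=0 \pmod M$ for some $j$. It is solved by one head of dimension three. The three-term analogue Match3 needs a standard layer of nearly linear size, but is solved by one small third-order head.

This leaves open whether being pairwise is *sufficient* for a task to be easy. For a fixed relation $R\subseteq\mathbb Z_M^2$ and an input $X\in\mathbb Z_M^N$, define
$$\mathrm{Match}_R(X)_i=\mathbb 1\{\exists j\ne i:\ (x_i,x_j)\in R\}.$$
Our main example is $R_T=\{(x,y):x+y\in T\}$ for a target set $T\subseteq\mathbb Z_M$. Apart from self-matches, $T=\{0\}$ gives Match2.

These tasks have no communication bottleneck. However two parties divide the sequence, they can compute any one output with $O(\log M)$ bits. The CONGEST network that [SHT23] uses to simulate transformers computes all $N$ outputs in $O(\log N)$ rounds, since it has a node for each pair. A direct count of parameters gives no lower bound either, because an arbitrary MLP can store all of $R$.

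The obstruction we find is that an MLP can test a pair only after attention has brought the two tokens together. Attention must choose those pairs using inner products.

### 1.1 Our contributions

Throughout, $m$ is the embedding dimension, $p$ the precision, $H$ the number of heads per layer, and $D$ the depth.

**A pairwise task that is hard for one layer.** We first work in the fixed-precision model of [SHT23].

**Informal Theorem 1.** Let $M=N^4$.

1. One head with $mp=N^{o(1)}$ computes $\mathrm{Match}_R$ for every relation in $\mathsf{ACC}^0$ (Theorem 1).
2. For a random target set of density $1/N$, one layer of any constant order needs $mpH=\Omega(N)$ (Theorem 2).

**A characterization at every constant depth.** For deep models we allow unbounded MLPs, residual streams and score precision. We require that the answer survive errors of size $\eta$ in the attention outputs. Call such a model *small* if $m$, $H$ and $1/\eta$ are $N^{o(1)}$.

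**Informal Theorem 2.** Suppose that the input is uniformly random and every token has at most two matches in expectation. The following are equivalent (Theorem 3).

1. A small standard transformer of constant depth computes $\mathrm{Match}_R$ with error $o(1)$.
2. A small standard transformer with one layer does so.
3. Some $N^{o(1)}$ inner-product tests of dimension $N^{o(1)}$ select $N^{o(1)}$ candidates per token and miss $o(1)$ matches per token, on average.

**Tight bounds for random relations.** Two generic strategies are available. One can write a token's possible partners into its query, as in the sparse averaging construction of [SHT23]. One can also compare all pairs of blocks by brute force. Each is essentially optimal in its regime.

**Informal Theorem 3.** Fix the depth, the attention order and $\eta$ (Theorems 4 and 5).

1. For a random target set with $M=N^8$, dimension $m=N$ and depth $D\ge2$, the optimal number of heads is $\tilde\Theta(N^{1/(2D-2)})$.
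2. For a random relation of density $1/N$ with $q=N^{\Theta(1)}$ partners per vocabulary element, one head of dimension $O(q)$ suffices. Any transformer with $N^{o(1)}$ heads needs dimension $q^{1-o(1)}$.

For third-order transformers, there is thus a pairwise task that is much harder than Match3.

### 1.2 Related work

**Communication lower bounds.** Communication and related arguments give one-layer bounds for matching and composition [SHT23, PNP24, K+25], including for higher-order attention [CPA26]. They also give multi-layer bounds for decoders [CPW24] and for graph inputs [SHT23, Y+25]. The tasks studied here have low communication complexity.

**Rank and counting arguments.** The closest earlier result is that of Amsel, Yehudai and Bruna [AYB24]. They prove that one layer of low-rank heads cannot efficiently approximate nearest-neighbor search, and conjecture that depth does not remove the need for rank on long contexts. Theorems 4 and 5 give a rank separation at every constant depth, for a different task and for error-tolerant models.

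Rajaraman, Sundaram and Tesfaye [RST26] count sign patterns to bound the heads of a single layer without an output MLP. That method goes back to work on sign-rank [AFR85], a parameter that also limits embedding-based retrieval [WBNL25]. Our counting arguments must first eliminate MLPs that can memorize the target.

**Random restrictions.** Hahn [Hah20] and Hao, Angluin and Frank [HAF22] analyze hard attention through restrictions and constant-depth circuits. We use Håstad's switching lemma and its standard connection to average sensitivity [Bop97]. Tracking where a computation first depends on two planted inputs is in the spirit of Rossman [Ros08]. Gumbel sampling of attention appears in [Har24].

**Related models.** A relation network [S+17] applies an MLP to every pair, and so computes every $\mathrm{Match}_R$ in one layer. Zweig and Bruna [ZB22] separate such networks from Deep Sets. Our results separate them from attention when MLPs are unrestricted.

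### 1.3 Conclusion and future work

For sparse matching on random inputs, a small error-tolerant transformer can do no better than to retrieve candidates with embeddings and then verify them. Whether it succeeds depends on the geometry of the relation.

Our multi-layer results require error tolerance. They do not cover deep models that rely on attention outputs accurate to $1/N$, and they do not settle the Match3 conjecture of [SHT23]. Removing this requirement, and characterizing the easy relations on worst-case inputs, remain open. Our hard relations are also random. By Theorem 1, a polynomial-time computable replacement in Theorem 2 would prove $\mathsf P\not\subseteq\mathsf{ACC}^0$.

## 2 Preliminaries

The attention order $s\ge2$ is a constant, $N$ is sufficiently large, and $M\ge N$. The parameters $M,m,H,D,1/\eta$ are bounded by a fixed polynomial in $N$. Implicit constants may depend on $s$ and on this polynomial. Position $0$ holds a blank token.

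### 2.1 Attention units and transformer architectures

Suppose that each position $j\in\{0,\dots,N\}$ has a query $Q_j$, keys $K_j^1,\dots,K_j^{s-1}$ and values $V_j^1,\dots,V_j^{s-1}$ in $\mathbb R^m$. An *order-$s$ head* computes scores and outputs
$$A_{i,\mathbf j}=\langle Q_i,\,K^1_{j_1}\odot\cdots\odot K^{s-1}_{j_{s-1}}\rangle,\qquad o_i=\sum_{\mathbf j}\mathrm{softmax}(A_i)_{\mathbf j}\,V^1_{j_1}\odot\cdots\odot V^{s-1}_{j_{s-1}}.$$
Here $\mathbf j$ ranges over $(s-1)$-tuples of positions and $\odot$ is the entrywise product. Standard attention has $s=2$.

**Definition 1.** A *fixed-precision layer* has an arbitrary embedding $\phi(j,x_j)\in\mathbb R^m$. Each of its $H$ heads obtains its queries, keys and values by applying $m\times m$ matrices to the embeddings. The entries of the embeddings and matrices have $p$ bits. The head outputs are summed and rounded to $p$ bits per coordinate under a fixed convention. The answer at $i$ is an arbitrary function of this vector and $(i,x_i)$.

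This is the one-layer model of [SHT23], with positional encodings and a residual connection.

**Definition 2.** In a *depth-$D$ transformer*, position $i$ starts in state $(i,x_i)$. Each layer has $H$ heads. Their queries, keys and values are arbitrary functions of the current state, with values in $[-1,1]^m$.

Let $0<\eta\le1/2$. In an *$\eta$-execution*, each head appends to the state of $i$ some vector within $\ell_\infty$-distance $\eta$ of $o_i$. The answer at $i$ is an arbitrary function of its final state. The *$\eta$-error* is the probability, over uniform $X$ and $i\in[N]$, that some $\eta$-execution answers incorrectly at $i$.

The Match2 construction of [SHT23] tolerates a constant $\eta$.

### 2.2 Sparse and random relations

For $J\subseteq\mathbb Z_M^2$, let
$$\mu(J)=|J|/M^2,\qquad \nu(J)=N\mu(J\cap R).$$
We call $R$ *sparse* if every row and every column contains at most $2M/N$ of its pairs. Both marginals of $\nu$ are then at most twice the uniform distribution. This is the scale at which the answer on a random input is uncertain.

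We use two ensembles, each with a parameter $n$, and we put $q=n/N$.

- A *random relation* contains each pair independently with probability $1/N$. Here $n=M$, and the only *grid* is $\mathbb Z_M^2$.
- A *random target set* $T$ contains each residue independently with probability $1/N$, and $R=R_T$. Here $n=\lfloor\sqrt M\rfloor$, and a *grid* is any translate of $\{0,1,\dots,n-1\}\times\{0,n,\dots,(n-1)n\}$.

In the second ensemble, the sums within a grid are distinct. So in both ensembles, the $n^2$ pairs of a grid belong to $R$ independently. A uniformly random grid covers all pairs with equal probability.

## 3 One attention layer cannot represent every pairwise task

### 3.1 Efficient computation of structured relations

**Theorem 1.** *Suppose that $R$ is decided by $\mathsf{ACC}^0$ circuits of size $\mathrm{poly}(\log M)$ on the bits of $(x,y)$. Then a fixed-precision layer with one standard head and $mp\le2^{(\log\log M)^{O(1)}}$ computes $\mathrm{Match}_R$ on all inputs.*

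The proof, in Appendix A.1, reads a histogram of inner products from the softmax denominator.

### 3.2 Hardness of random relations

**Theorem 2.** *Draw $R$ from either ensemble with $n\ge N^2$. With probability $1-o(1)$, no fixed-precision layer of order $s$ with*
$$mp\le N/100\qquad\text{and}\qquad sH\le n^2/N^3$$
*computes $\mathrm{Match}_R$ on all inputs.*

For a random target set with $M=N^4$, this gives $mpH=\Omega(N)$. The bound is tight up to a logarithm, since one uniform head with $mp=O(N\log M)$ copies the whole input to every position. For larger moduli, $mp=\Omega(N)$ remains necessary with any prescribed polynomial number of heads.

The proof is in Appendix A.2. For each query token, many inputs without a match produce the same attention output. Naming that output certifies many non-matching pairs, without describing the output MLP. A random relation has no such short certificate.

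## 4 Deep transformers match only what one layer can retrieve

Write
$$W=CH\eta^{-2}\log^2N,$$
where $C$ is a sufficiently large constant.

### 4.1 A characterization of efficient matching

**Definition 3.** A *filter of dimension $m$* is a set $\{(x,y):\langle\alpha(x),\gamma(y)\rangle>0\}$, where $\alpha,\gamma:\mathbb Z_M\to\mathbb R^m$. The relation $R$ is *$(r,m,\delta)$-retrievable* if some union $I$ of at most $r$ filters of dimension $m$ satisfies
$$\mu(I)\le r/N\qquad\text{and}\qquad\nu(R\setminus I)\le\delta.$$

**Theorem 3.** *Let $R$ be sparse and let $1/N\le\delta\le1/2$.*

1. *If $R$ is $(r,m,\delta)$-retrievable with $r\ge1$, then a one-layer standard transformer with $r\lceil r/\delta\rceil$ heads and dimension $m+O(\log M)$ has $\frac12$-error at most $5\delta$.*
2. *If a depth-$D$ standard transformer with $H$ heads and dimension $m$ has $\eta$-error at most $\delta$, then $R$ is $(O(W^{3D}/\delta^3),\,m+2,\,O(\delta))$-retrievable.*

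Thus $D$ layers can be replaced by one layer with $O(W^{6D}/\delta^7)$ heads, almost the same dimension, and error $O(\delta)$. Taking $\delta\ge1/\log N$ gives Informal Theorem 2.

To prove the second part, we insert tokens $x$ and $y$ into a random sequence. Each insertion alone affects few positions, and the two effects rarely meet. If $(x,y)\in R$, they must often meet for the answer to be correct. The *first* meeting either occurs at a shared position or compares a vector determined by $x$ with one determined by $y$. Both events are filters, whatever the MLPs compute. The details are in Appendices B.1–B.3.

### 4.2 Hardness at every depth and order

**Theorem 4.** *Fix parameters satisfying*
$$W^{\max(D,\,2D-2)}\le N\qquad\text{and}\qquad mW^D\le q/\log^3N,$$
*and draw $R$ from either ensemble. With probability $1-o(1)$, every order-$s$ transformer with these parameters has $\eta$-error greater than $0.01$ on $\mathrm{Match}_R$.*

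The proof is in Appendix B.4. For a random target set with $m\le\sqrt M/N^3$, the first condition implies the second. Error $0.01$ at depth $D\ge2$ then requires
$$H/\eta^2=\Omega\big(N^{1/(2D-2)}/\log^2N\big).$$
In particular, polylogarithmic $H$ and $1/\eta$ require depth $\Omega(\log N/\log\log N)$.

### 4.3 Matching constructions

**Theorem 5.** *For every relation $R$, standard transformers with the following parameters have $\frac12$-error zero.*

1. *One layer, one head and dimension $O(d)$, if every row of $R$ contains at most $d\ge1$ pairs.*
2. *Any depth $D\ge2$, with $O(N^{1/(2D-2)})$ heads and dimension $O(\sqrt N\log M)$.*

The first construction adapts the cyclic polytope embedding of [SHT23]. The second uses the block partition of [DLP12], which [Y+25] applied to transformers. Both appear in Appendix B.5.

## A Supplementary results for Section 3

### A.1 Proof of Theorem 1

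By [BT94], a function with polynomial-size $\mathsf{ACC}^0$ circuits on $\ell$ bits is a symmetric function of $2^{(\log\ell)^{O(1)}}$ conjunctions of literals. Each conjunction factors into a function of $x$ and a function of $y$. Hence membership in $R$ is determined by $\langle\alpha(x),\gamma(y)\rangle$, for some $\alpha,\gamma:\mathbb Z_M\to\{0,1\}^S$ with $S=2^{(\log\log M)^{O(1)}}$.

Let $\lambda=\lceil\ln3N\rceil$. Give position $j\ge1$ score $\lambda\langle\alpha(x_i),\gamma(x_j)\rangle$ and value $0$. Give the blank score $0$ and value $1$. This needs $m=2S+1$. The output is $1/(1+Z)$, where
$$Z=\sum_{c=0}^S h_c\,e^{\lambda c}$$
and $h_c\le N$ counts the positions with inner product $c$.

Since $e^\lambda\ge3N$, different histograms give values of $Z$ at least $1/2$ apart. Also $Z\le Ne^{\lambda S}$. Thus $p=O(S\log N)$ bits determine the histogram. The output MLP removes the contribution of $j=i$ and checks whether an accepting inner product remains. ∎

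### A.2 Proof of Theorem 2

Fix a grid $U\times Y$. Choose disjoint sets $Y_1,\dots,Y_{N-1}\subseteq Y$, each of size $\lambda=\lfloor n/(N-1)\rfloor\ge N$. Consider inputs with $x_N\in U$ and $x_j\in Y_j$ for $j<N$. Except with probability $nN2^\lambda N^{-\lambda/2}=o(1)$, every $x\in U$ matches at most half of every $Y_j$. Assume this holds, and suppose that a layer as in the theorem computes $\mathrm{Match}_R$.

Fix $x_N=x$. At least $(\lambda/2)^{N-1}$ choices of the other tokens have answer $0$ at position $N$. Since $mp\le N-1$, at least $(\lambda/4)^{N-1}$ of them produce the same rounded vector $o_x$ there.

Let $F_x\subseteq\prod_jY_j$ consist of *all* choices that produce $o_x$. The layer answers $0$ on all of $F_x$. Hence no element of the projection $P_{x,j}$ of $F_x$ to coordinate $j$ matches $x$. By the AM–GM inequality,
$$\sum_j|P_{x,j}|\ge(N-1)|F_x|^{1/(N-1)}\ge(N-1)\lambda/4\ge n/8.$$
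So $P=\{(x,y):x\in U,\ y\in\bigcup_jP_{x,j}\}$ has at least $n^2/8$ elements and is disjoint from $R$.

The set $P$ is determined by the parameters, at most $2n+1$ embeddings, the attention matrices, and the $n$ vectors $o_x$. Their total length in bits is at most
$$O(\log N)+(3n+1)mp+2sHm^2p\ \le\ O(\log N)+\frac{nN}{25}+\frac{n^2}{5000N}\ \le\ \frac{n^2}{20N}.$$
A fixed set of at least $n^2/8$ grid pairs avoids $R$ with probability at most $e^{-n^2/(8N)}$. A union bound over the descriptions finishes the proof. ∎

## B Supplementary results for Section 4

We use two known facts.

**Fact 6** (Håstad's switching lemma, [Tha22, Lemma 1]). *Take a finite ordered list of conjunctions, each with at most $w$ literals. Leave each variable free independently with probability $\theta<1/9$, and set the others uniformly. Except with probability $(9\theta w)^t$, a decision tree of depth at most $t$ on the free variables finds the first satisfied conjunction.*

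The cited lemma bounds the height of the canonical tree, which examines the conjunctions in order and stops at the first satisfied one.

**Fact 7** ([War68, PR93]). *A list of $P$ real polynomials of degree at most $s$ in $v$ variables realizes at most $(O(sP))^v$ sign vectors in $\{-,0,+\}^P$.*

### B.1 Replacing softmax by selection

A *selector* has $D$ layers with $k$ selections each. The *view* of position $i$ starts as $\tau_i^0=(i,x_i)$. For selection $c$ of layer $\ell$, queries and keys in $\mathbb R^m$ are arbitrary functions of the views $\tau^{\ell-1}$. The *winner* for $i$ is the tuple $\mathbf j$ that maximizes the *noisy score*
$$A_{i,\mathbf j}+g_{\ell,c,\mathbf j},$$
with ties broken lexicographically. The noise variables $g_{\ell,c,\mathbf j}$ are independent standard Gumbels, shared by all $i$.

The view $\tau_i^\ell$ consists of $\tau_i^{\ell-1}$ followed by the layer-$(\ell-1)$ views of the members of its $k$ winners. The answer at $i$ is a function of $\tau_i^D$. There are finitely many possible views, so almost surely no choice of views makes two different tuples tie.

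**Lemma 8.** *A transformer with $\eta$-error at most $\delta$ yields a selector of the same depth, order and dimension, with*
$$k=H\lceil2\eta^{-2}\ln(4N^2DHm)\rceil,$$
*whose error probability over $(g,X,i)$ is at most $\delta+1/N$.*

*Proof.* Replace each head by $k/H$ selections with the same scores, and append the average of the winners' value products to the state. By induction, states are functions of views.

Condition on the earlier layers and fix $i$. By the Gumbel-max identity, the winners are independent samples from $\mathrm{softmax}(A_i)$. By Hoeffding's inequality, a coordinate of the average errs by more than $\eta$ with probability at most $1/(2N^2DHm)$. There are $(N+1)DHm$ coordinates. So the simulation is an $\eta$-execution with probability at least $1-1/N$. ∎

Set $t=\lceil\log_2(2N^3kD)\rceil$ and $B=18skt$. Choose the constant $C$ so that $B\le W/1000$.

### B.2 Inserting two tokens

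A *background* $\beta=(g,X,a,b)$ consists of the noise, a uniform input, and a uniform ordered pair of distinct positions in $[N]$. Given tokens $x$ and $y$, consider four runs of the selector with the same noise:

- run $00$ uses $X$;
- run $10$ replaces the token at $a$ by $x$;
- run $01$ replaces the token at $b$ by $y$;
- run $11$ makes both replacements.

Define
$$\Delta_x^\ell=\{u:\tau_u^\ell(10)\ne\tau_u^\ell(00)\},\qquad\Gamma_y^\ell=\{u:\tau_u^\ell(01)\ne\tau_u^\ell(00)\}.$$
Both sets grow with $\ell$. Call a view *mixed* if, as a function on $\{0,1\}^2$, it depends on both bits. Once a position has a mixed view, its later views are mixed. If $\tau_u^\ell$ is not mixed, then $u\notin\Delta_x^\ell\cap\Gamma_y^\ell$, and
$$\tau_u^\ell(11)=\tau_u^\ell(10)\ \text{ if }u\notin\Gamma_y^\ell,\qquad \tau_u^\ell(11)=\tau_u^\ell(01)\ne\tau_u^\ell(10)\ \text{ if }u\in\Gamma_y^\ell.\tag{1}$$

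The first lemma shows that two random insertions rarely interact.

**Lemma 9.** *For a random background, independent uniform $x,y$, and $0\le\ell\le D$:*

1. $\mathbb E|\Delta_x^\ell|=\mathbb E|\Gamma_y^\ell|\le3B^\ell$;
2. $\Pr[\tau_a^D(10)\ne\tau_a^D(11)]\le3B^D/N$;
3. $\Pr[\text{some layer-}\ell\text{ view is mixed}]\le6B^{2\ell}/N$.

*Proof.* Fix $g$. Draw two independent uniform tokens for each position, and let $z\in\{0,1\}^N$ choose between them. Given these tokens, the views are functions of $z$.

Put $d_0=1$. For $\ell\ge1$, put $d_\ell=kt$ and $\theta_\ell=1/(18sd_{\ell-1})$. Draw $z$ uniformly. Independently, draw sets $[N]=F_0\supseteq F_1\supseteq\cdots$, where $F_\ell$ keeps each element of $F_{\ell-1}$ with probability $\theta_\ell$. Positions then belong to $F_\ell$ independently with probability $\rho_\ell=d_\ell/B^\ell$.

We claim that the following holds for all $\ell$, except with probability $N^{-2}$. After the bits outside $F_\ell$ are fixed according to $z$, each layer-$\ell$ view has a decision tree of depth at most $d_\ell$.

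This is clear for $\ell=0$. Suppose that it holds for $\ell-1$, and fix a position $i$ and a selection. For each tuple $\mathbf j$ and each consistent choice of leaves in the trees of $i,j_1,\dots,j_{s-1}$, form the conjunction of the paths to those leaves. It has at most $sd_{\ell-1}$ literals and determines the noisy score of $\mathbf j$. Sort these conjunctions by decreasing noisy score, and then by tuple. The first satisfied one determines $\tau_i^{\ell-1}$, the winner, and the views of its members.

By Fact 6, after restricting to $F_\ell$, a tree of depth $t$ finds this conjunction except with probability $2^{-t}$. Running the $k$ trees in turn computes $\tau_i^\ell$. The total failure probability is at most $(N+1)kD2^{-t}\le N^{-2}$, which proves the claim.

Now consider a tree of depth $d$ at the point $z$. At most $d$ single flips change its value. Suppose that it depends on both bits of the square obtained by flipping $a$ and $b$. Then one of the two, say $a$, is queried on the path of $z$. The other is queried on that path or on the path of $z$ with $a$ flipped. So there are at most $4d^2$ such ordered pairs.

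For fixed $a\ne b$, the four inputs of this square are distributed as the four runs, and they are independent of $F_\ell$. Counting the flips and pairs inside $F_\ell$ gives, for each position $u$,
$$\rho_\ell\sum_a\Pr[u\in\Delta_x^\ell\mid a]\le d_\ell+1,\qquad \rho_\ell^2\sum_{a\ne b}\Pr[\tau_u^\ell\text{ is mixed}\mid a,b]\le4d_\ell^2+1.$$
The two sums are therefore at most $2B^\ell$ and $5B^{2\ell}$. Averaging over $a,b$ and summing over $u$ gives parts 1 and 3. For part 2, condition on $a$. The input of run $10$ is uniform, so the first bound applied to the view of $a$ gives probability at most $2B^D/(N-1)$. ∎

The second lemma shows that matching insertions often interact. Fix a layer $\ell$ and a threshold $L$. Call $x$ *light* if $|\Delta_x^\ell|\le L$, and $y$ *light* if $|\Gamma_y^\ell|\le L$. Say that $\beta$ *detects* $(x,y)$ if both are light and the answers at $a$ differ between runs $10$ and $11$.

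**Lemma 10.** *Let $R$ be sparse, and let the selector have error probability at most $\delta'$. There is a function $\xi\ge0$ on $R$ such that*
$$\Pr_\beta[\beta\text{ detects }(x,y)]\ge\tfrac18-\xi(x,y)\qquad\text{and}\qquad\int\xi\,d\nu\le4\delta'+12B^\ell/L.$$

*Proof.* Let $E$ be the event that $a$ has no match in run $10$. For every $x$, we have $\Pr[E]\ge(1-2/N)^{N-1}\ge1/8$. If $E$ holds and $(x,y)\in R$, the correct answers in runs $10$ and $11$ differ. So we may take $\xi$ to be the sum of the probabilities of the following events.

- The answer at $a$ is wrong in run $10$. The marginals of $\nu$ are at most twice uniform, so this term integrates to at most $2\delta'$.
- The token $x$ or the token $y$ is not light. By the same bound on marginals, Lemma 9 and Markov's inequality, this term integrates to at most $12B^\ell/L$.
- The event $E$ holds and the answer at $a$ is wrong in run $11$. Then $b$ is the only match of $a$ in that run. For uniform $(x,y)$, the input of run $11$ is uniform and independent of $(a,b)$. So this term integrates to at most $N\delta'/(N-1)\le2\delta'$. ∎

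### B.3 Proof of Theorem 3

**Part 1.** A head can read a message in $\{\pm1\}^m$ from the unique position of highest score. There are finitely many inputs, so scaling the scores gives that position weight at least $0.9$. The signs then survive errors of size $1/2$. One extra coordinate supplies a positional bias, which can break ties and confine the head to a prescribed set of positions.

Divide $[N]$ into at most $\lceil r/\delta\rceil$ groups, so that each position has at most $N\delta/r$ other positions in its group. For each filter and each group, one head reads the pair $(j,x_j)$ that maximizes $\langle\alpha(x_i),\gamma(x_j)\rangle$ in that group. The MLP answers $1$ exactly when a retrieved position $j\ne i$ satisfies $(x_i,x_j)\in R$.

An error requires a match $j$ that is not retrieved. In that case one of the following holds.

- We have $(x_i,x_j)\in R\setminus I$. Summed over $j$, this has probability at most $\delta$.
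- The match $j$ lies in the group of $i$. This has probability at most $(N\delta/r)(2/N)\le2\delta$.
- Some $j'\notin\{i,j\}$ in the group of $j$ has $(x_i,x_{j'})\in I$. Conditioning on $x_i$ bounds this probability by $N\cdot(2/N)\cdot(N\delta/r)\,\mu(I)\le2\delta$.

The total is at most $5\delta$.

**Part 2.** We first describe the interactions for one background.

**Lemma 11.** *Let $s=2$, and fix a background whose noise has no ties. Let $I_\beta$ be the set of pairs $(x,y)$ such that $|\Delta_x^D|,|\Gamma_y^D|\le L$ and some layer-$D$ view is mixed. Then $I_\beta$ is a union of at most $5DkL^2$ filters of dimension $m+2$.*

*Proof.* We claim that some view is mixed exactly when one of the following events holds, or one of the mirror images of (ii) and (iii) with the two insertions exchanged.

(i) The sets $\Delta_x^D$ and $\Gamma_y^D$ intersect.

(ii) For some selection $c$ of some layer $\ell$, the run-$10$ winner of some $i\in\Delta_x^\ell$ lies in $\Gamma_y^{\ell-1}$.

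(iii) For some selection $c$ of some layer $\ell$, some $i\in\Delta_x^\ell$ and some $u\in\Gamma_y^{\ell-1}$, the quantity
$$\big\langle Q(\tau_i^{\ell-1}(10)),\,K(\tau_u^{\ell-1}(01))\big\rangle+g_{\ell,c,u}$$
exceeds the winning noisy score of $i$ in run $10$.

Suppose first that no view is mixed. Then (i) fails. For $i\in\Delta_x^\ell$, equation (1) gives $\tau_i^\ell(11)=\tau_i^\ell(10)$. So $i$ has the same winners, with the same views, in these two runs. By (1), none of the winners lies in $\Gamma_y^{\ell-1}$, and (ii) fails. The quantity in (iii) is a noisy score in run $11$, where the winning score is the same as in run $10$. So (iii) fails. The mirror images fail by symmetry.

Conversely, suppose that all the events fail. No layer-$0$ view is mixed. Assume that no layer-$(\ell-1)$ view is mixed, and consider a position $i$.

- Suppose $i\in\Delta_x^\ell$. Then $i\notin\Gamma_y^\ell$ because (i) fails, so $\tau_i^\ell(01)=\tau_i^\ell(00)$. By (1), the layer-$(\ell-1)$ views in runs $10$ and $11$ differ only on $\Gamma_y^{\ell-1}$. This set does not contain $i$, and it contains none of its run-$10$ winners because (ii) fails. No member of the set overtakes a winner because (iii) fails. Hence $\tau_i^\ell(11)=\tau_i^\ell(10)$, and the view is not mixed.
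- The case $i\in\Gamma_y^\ell$ is symmetric.
- Otherwise, the layer-$(\ell-1)$ views of $i$ and of its winners agree in runs $00$, $10$ and $01$. By (1), these positions have the same views in run $11$. In that run, every competitor has a view with which it lost in run $10$ or run $01$. So $\tau_i^\ell$ is constant.

This proves the claim by induction.

Now list the elements of each set $\Delta_x^\ell$ and $\Gamma_y^\ell$ in increasing order. Fix the type of event, the layer, the selection, and an index in $[L]$ for each of the two relevant lists. There are at most $5DkL^2$ choices.

Events (i) and (ii) become an equality $f(x)=f'(y)$ between integers. This is the three-dimensional filter $1-2(f(x)-f'(y))^2>0$. Event (iii) is the filter with
$$\alpha(x)=(Q,\ 1,\ -\text{winning score}),\qquad\gamma(y)=(K,\ g_{\ell,c,u},\ 1).$$
In every case, use the zero vector for a token that violates the size bound or whose list is too short. ∎

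Apply Lemma 8, so that $\delta'\le2\delta$. Apply Lemma 10 with $\ell=D$ and $L=\lceil B^D/\delta\rceil$. By Markov's inequality, $\xi\le1/16$ outside a set of $\nu$-measure at most $320\delta$.

If $\beta$ detects $(x,y)$ and $x$ differs from the original token at $a$, then $\tau_a^D$ is mixed. So each pair of $R$ with $\xi\le1/16$ lies in $I_\beta$ with probability at least $1/16-1/M\ge1/20$.

Let $I$ be the union of the sets $I_\beta$ over $\lceil20\ln(1/\delta)\rceil$ independent backgrounds. Using $\nu(R)\le2$ and Lemma 9, we get
$$\mathbb E\,\nu(R\setminus I)\le322\delta,\qquad\mathbb E\,\mu(I)=O\big(B^{2D}\log(1/\delta)/N\big).$$
By Markov's inequality, some choice of backgrounds is within a factor of three of both bounds. Since $Dk\le B^D$, Lemma 11 writes $I$ as a union of $O(B^{3D}/\delta^3)$ filters. ∎

### B.4 Proof of Theorem 4

The hypotheses imply $D\le\log_2N$ and $q\ge\log^3N$. By Chernoff bounds, with probability $1-o(1)$ the relation $R$ is sparse and $\nu(R)\ge0.9$.

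Define lightness using $\ell=D-1$ and $L=1200B^{D-1}$. For a selector and a background, let $J_\beta$ consist of the pairs of light tokens for which

- some layer-$(D-1)$ view is mixed, or
- $\tau_a^D(10)\ne\tau_a^D(11)$.

Every detected pair belongs to $J_\beta$.

**A correct transformer correlates with $R$.** Suppose that $R$ has the two properties above and that some transformer has $\eta$-error at most $0.01$. Lemmas 8–10 give
$$\mathbb E_\beta\,\nu(J_\beta)\ge\frac{0.9}{8}-4\Big(0.01+\frac1N\Big)-0.01\ge0.06,\qquad \mathbb E_\beta\,\mu(J_\beta)\le\frac{6B^{2D-2}+3B^D}{N}\le0.01.$$

For fixed noise $g$, let $\mathcal J_g$ contain the empty set and all sets $J_\beta$ that arise from any selector with our parameters and any background with that noise. This family does not depend on $R$. Put
$$Z(R,g)=\max_{J\in\mathcal J_g}\big(\nu(J)-2\mu(J)\big)\ge0.$$
A correct transformer therefore forces
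$$\mathbb E_gZ(R,g)\ge0.04.\tag{2}$$

**The family is small on each grid.** Fix $g$ and a grid $G=U\times Y$. We claim that the number $S$ of distinct sets $J\cap G$ with $J\in\mathcal J_g$ satisfies
$$\ln S=O(nB^Dm\log^2N).\tag{3}$$

First specify $a$ and $b$, the light tokens in $U$ and $Y$, and their sets $\Delta_x^{D-1}$ and $\Gamma_y^{D-1}$. There are $\exp(O(nL\log N))$ choices.

Next, treat as real unknowns the queries and keys, for all layers and selections, of

- every position in run $00$;
- the positions of $\Delta_x^{D-1}$ in run $10$, for each light $x\in U$;
- the positions of $\Gamma_y^{D-1}$ in run $01$, for each light $y\in Y$.

Queries and keys depend only on views up to layer $D-1$. So every other vector in these runs equals its counterpart in run $00$. The number of unknowns is at most
$$(N+1+2nL)\,Dksm=O(nB^Dm\log N).$$

For each pair of light tokens, list all differences of two noisy scores for the same selection, allowing each vector involved to come from any of the runs $00$, $10$ and $01$. This gives at most $n^2Dk(3N+3)^{2s}=N^{O(1)}$ polynomials of degree at most $s$.

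Their signs determine whether $(x,y)\in J_\beta$. To see this, we determine layer by layer which of the four views of each position coincide. At layer $0$ this is known, because $x$ equals the original token exactly when $\Delta_x^{D-1}$ is empty, and likewise for $y$.

Suppose that these equalities are known at layer $\ell-1\le D-1$. If some view is mixed, then $(x,y)\in J_\beta$ and we stop. Otherwise, (1) identifies each view of run $11$ with a known one from run $10$ or $01$. The signs then give the layer-$\ell$ winners in all four runs. Two layer-$\ell$ views of a position coincide exactly when its previous views, its winners and the winners' previous views coincide. So the equalities at layer $\ell$ are known. If we reach layer $D$, we know whether $\tau_a^D(10)\ne\tau_a^D(11)$.

Fact 7 now gives (3).

**A random relation does not correlate with the family.** For a fixed $J\subseteq G$, independence gives
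$$\mathbb E_R\,e^{|J\cap R|}\le e^{(e-1)|J|/N}\le e^{2|J|/N}.$$
Bounding a maximum by a sum of exponentials and applying Jensen's inequality,
$$\mathbb E_R\max_{J\in\mathcal J_g}\Big(|J\cap G\cap R|-\frac{2|J\cap G|}{N}\Big)\le\ln S.$$
The average of the expression in parentheses over all grids equals $(n^2/N)(\nu(J)-2\mu(J))$. Hence, for every $g$, bound (3) gives
$$\mathbb E_RZ(R,g)=O\Big(\frac{B^Dm\log^2N}{q}\Big)=O\Big(\frac1{\log N}\Big).$$
By Markov's inequality, (2) holds with probability $o(1)$ over $R$. ∎

### B.5 Proof of Theorem 5

One head can test whether any of $N$ integer scores reaches an integer threshold $c$. Give the blank score $c-\frac12$ and value $-1$, give all other positions value $1$, and multiply the scores by $2\ln(10N)$. The output is at least $0.8$ if the threshold is reached, and at most $-0.8$ otherwise.

**Part 1.** Regard residues as integers and let
$$P_x(y)=\prod_{y':(x,y')\in R}(y-y')^2.$$
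The score $(i-j)^2-N^2P_{x_i}(x_j)$ is an inner product in dimension $O(d)$. It is at least $1$ exactly when $j\ne i$ and $(x_i,x_j)\in R$. Apply the threshold test.

**Part 2.** Let $\lambda=\lfloor\sqrt N\rfloor$ and $h=\lceil(\lambda+2)^{1/(D-1)}\rceil$. Divide the positions into $\lambda$ blocks of size at most $\lambda+2$. As in Appendix B.3, a head with score $-(j-j^*)^2$ reads a binary message from a prescribed position $j^*$.

In the first $D-2$ layers, merge $h$ adjacent segments at a time within each block, using $h$ heads. After layer $\ell$, each block is cut into segments of length $h^\ell$, with the last possibly shorter. The first position of each segment knows all its tokens. After layer $D-2$, each block has at most $h$ segments.

Assign a different position to each of the $\lambda^2\le N$ ordered pairs of blocks $(P,P')$. In layer $D-1$, that position reads both blocks with $2h$ heads. Its MLP computes a vector $w\in\{0,1\}^{\lambda+2}$, whose $c$-th entry records whether the $c$-th position of $P$ has a match in $P'$ other than itself.

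In layer $D$, that position uses the key $(e_P,w)$, where $e_P$ is a standard basis vector. Unassigned positions use the zero key. The $c$-th position of block $P$ uses the query $(e_P,e_c)$. Some score reaches $2$ exactly when this position has a match, and the threshold test gives the answer. Every message has $O(\sqrt N\log M)$ bits. ∎
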